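\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Fn}{\mathbb F_n}
\newcommand{\Kn}{\mathbb K_n}
\newcommand{\e}{\varepsilon}
\newcommand{\lo}{\mathrm{long}}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\title{Least squares and maximum likelihood\\
for interval censoring with many inspection times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For current status data the nonparametric least squares estimator and the
maximum likelihood estimator (MLE) of a distribution function coincide. We
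determine how they differ when each of $n$ subjects is inspected about $k$
times, where $k$ may grow almost as fast as $n$.

For Poisson inspections, the least squares estimator that fits all inspection
intervals has a Chernoff term, an inefficient normal term, and an explicit
bias of order $(k/n)^{2/3}$. Where this bias does not vanish, the estimator is
$\sqrt n$-consistent only for $k\asymp n^{1/4}$, and further inspections make
it worse. The simpler one-step least squares estimator overtakes it at
$k\asymp n^{1/3}$.

The MLE has no such bias. For a general class of non-separated designs it
equals the empirical distribution function of the unobserved event times plus
an asymptotically independent Chernoff variable of order
$(nk^2\log n)^{-1/3}$. It is therefore as accurate as uncensored sampling
exactly when $k\gg n^{1/4}(\log n)^{-1/2}$. We also give a minimax lower bound
of the same order as its error.
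\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62G05, 62N01; secondary 62G20.\\
\emph{Keywords:} interval censoring, nonparametric least squares, nonparametric
maximum likelihood, Chernoff's distribution, phase transition, self-consistency.

\section{Introduction}

In the current status model each event time is compared with one inspection
time, and the nonparametric MLE is an isotonic least squares (LS) estimator
\cite{GW}. With two inspection times the two principles give different answers.
Groeneboom \cite{G25} studied two LS estimators for that case. In his
simulations one of them is about as accurate as the MLE, and the other, which
needs no iterations, is less accurate. We ask what becomes of this comparison
when subjects are inspected often, and how often they must be inspected before
the censoring ceases to matter.

Let $X_1,\dots,X_n$ be a sample from a distribution function $F_0$ with a
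strictly positive Lipschitz density $f_0$ on $[0,1]$, and let $\Fn$ be its
empirical distribution function. Subject $i$ has finitely many inspection times
$T_{ij}\in(0,1)$. The inspection schedules are independent, identically
distributed and independent of the $X_i$; their law may depend on $n$. The
schedule of subject $i$ divides $(0,1]$ into a family $\mathcal P_i$ of
\emph{cells} $(u,v]$. We observe $\mathcal P_i$ and the cell $I_i=(L_i,R_i]$
that contains $X_i$. Write $F(I)=F(v)-F(u)$ for $I=(u,v]$.

The MLE $\hat F_n$ maximizes $\sum_i\log F(I_i)$. The \emph{full LS estimator}
$\tilde F_n$ minimizes
\begin{equation}\label{full}
\sum_{i=1}^n\sum_{I\in\mathcal P_i}\bigl\{F(I)-1_{\{X_i\in I\}}\bigr\}^2,
\end{equation}
and the \emph{simple LS estimator} $\check F_n$ minimizes
\begin{equation}\label{simple}
\sum_{i=1}^n\sum_j\bigl\{F(T_{ij})-1_{\{X_i\le T_{ij}\}}\bigr\}^2 .
\end{equation}
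In each case $F$ ranges over the distributions on $(0,1]$, and we take the
solution whose mass lies on the inspection times and the point $1$. With two
inspections, (\ref{full}) and (\ref{simple}) are the criteria of \cite{G25}.

\begin{example}\label{ex}
Let each schedule be a Poisson process of rate $k=k_n$, where
$n^\alpha\le k\le n^{1-\alpha}$ for some $\alpha>0$. We shall find the following
orders for the error at a fixed point, provided that the bias coefficient
(\ref{bv}) is not zero there. ``Efficient'' means having the same normal limit
as $\Fn$.
\begin{center}
\begin{tabular}{lll}
\hline
estimator & order of the error & efficient if and only if\\
\hline
MLE & $n^{-1/2}+(nk^2\log n)^{-1/3}$ & $k\gg n^{1/4}(\log n)^{-1/2}$\\
full LS & $(nk^2)^{-1/3}+(k/n)^{2/3}$ & never\\
simple LS & $n^{-1/2}+(nk)^{-1/3}$ & $k\gg n^{1/2}$\\
\hline
\end{tabular}
\end{center}
For $k=n^{2/3}$, for instance, the MLE and the simple LS estimator are
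efficient, while the error of the full LS estimator has order $n^{-2/9}$. This
is worse than what a single inspection per subject achieves.
\end{example}

Earlier limit theory keeps the number of inspections bounded, or its law fixed.
For two inspection times that stay apart (the separated case) the limit of the
MLE was derived in \cite{G96}. For the non-separated case a limit at rate
$(n\log n)^{1/3}$ was conjectured in \cite{GW}, and \cite{G25} lists this as
open. Birg\'e \cite{B} attained that rate with a histogram, and \cite{GK} gives
a local minimax bound. Smooth functionals are treated in \cite{GG}, and
consistency for a random number of inspections in \cite{SY}. The minimizer of
(\ref{simple}) is the pseudolikelihood estimator of \cite{WZ,SB}. A different
transition between normal and Chernoff limits, for one inspection on a grid that
becomes finer, appears in \cite{TBK}. Our question is analogous to the passage
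from sparse to dense designs for functional data \cite{CY}.

Section~\ref{sec:LS} treats the LS estimators and Section~\ref{sec:ML} the MLE.
The limit theorems are proved in the Appendix. Throughout, $t_0\in(0,1)$ and
$\alpha>0$ are fixed, $W$ is standard two-sided Brownian motion,
$Z=\operatorname{argmin}_u\{W(u)+u^2\}$, and $N$ is a standard normal variable
independent of $Z$.

\section{The least squares estimators}\label{sec:LS}

For $x,y\in(0,1]$, let $\Gamma_n(x,y)$ be the fraction of subjects for which $x$
and $y$ lie in the same cell, and let $N_n(x)$ be the fraction for which
$x\in I_i$.

\begin{lemma}\label{charLS}
There is a real number $\lambda$ such that
\[
\Lambda_n(x):=\int\Gamma_n(x,y)\,d\tilde F_n(y)-N_n(x)+\lambda\ge0,
\qquad x\in(0,1],
\]
with equality at the atoms of $\tilde F_n$.
\end{lemma}

\begin{proof}
Divided by $n$, the criterion (\ref{full}) is
$\iint\Gamma_n\,dF\,dF-2\int N_n\,dF+1$. Moving a little mass from an atom of
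$\tilde F_n$ to $x$ cannot decrease it.
\end{proof}

Define
\begin{equation}\label{bv}
\begin{split}
b(t)&=4^{1/3}\,\E Z^2\,\Bigl\{\int_0^tf_0(x)^{1/3}dx-t\int_0^1f_0(x)^{1/3}dx\Bigr\},\\
v(t)&=\tfrac32F_0(t)\{1-F_0(t)\}+\tfrac12\{F_0(t)-t\}^2 .
\end{split}
\end{equation}

\begin{theorem}\label{thLS}
Let the schedules be Poisson processes of rate $k$, with
$n^\alpha\le k\le n^{1-\alpha}$. Then
\[
\tilde F_n(t_0)-F_0(t_0)
=\Bigl\{\frac{2f_0(t_0)^2}{nk^2}\Bigr\}^{1/3}Z_n
+\Bigl\{\frac{v(t_0)}n\Bigr\}^{1/2}G_n
+\Bigl(\frac kn\Bigr)^{2/3}\{b(t_0)+o_p(1)\},
\]
where $(Z_n,G_n)\tod(Z,N)$.
\end{theorem}

\begin{remark}
The function $b$ vanishes identically only if $f_0$ is constant. The bias comes
from the slack $\Lambda_n$ in Lemma~\ref{charLS}. Locally, $\Lambda_n$ is the
distance between a random process and its greatest convex minorant, and its
limiting mean is proportional to $f_0^{1/3}$. This small quantity enters the
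estimator after integration and multiplication by $k$. Integrated distances of
this kind have been studied, for other purposes, in \cite{DT,KL}.
\end{remark}

The simple estimator is an ordinary isotonic regression. Its behavior follows
from the current status argument once we condition on the event times.

\begin{theorem}\label{thS}
Let the schedules be Poisson processes of rate $k$, with $1\le k\le n^{1-\alpha}$.
Then
\[
(nk)^{1/3}\{\check F_n(t_0)-\Fn(t_0)\}\tod
\bigl[4F_0(t_0)\{1-F_0(t_0)\}f_0(t_0)\bigr]^{1/3}Z,
\]
and the left side is asymptotically independent of
$\sqrt n\{\Fn(t_0)-F_0(t_0)\}$.
\end{theorem}

\section{The maximum likelihood estimator}\label{sec:ML}

For the MLE we allow general designs. Let $\nu(A)$ be the expected number of
cells of one schedule that belong to a set $A$ of intervals. The observed cell
then has law $F_0(I)\,\nu(dI)$. Suppose that $\nu$ has a density $h(u,v)$ on the
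cells with $0<u<v<1$, a density $g_0(v)$ on the cells $(0,v]$ with $v<1$, and a
density $g_1(u)$ on the cells $(u,1]$ with $u>0$. Extend $h$ symmetrically and put
\[
H(t,ds)=h(t,s)\,ds+g_0(t)\,\delta_0(ds)+g_1(t)\,\delta_1(ds).
\]
Let $\pi(t,\cdot)$ be the sum of the laws of the two endpoints of the cell that
contains $t$. We assume the following for a number $k=k_n\ge1$, with positive
constants $c,C$ that do not depend on $n$.
\begin{itemize}
\item[(D1)] The functions $h,g_0,g_1$ are Lipschitz, $h(t,t)\ge ck^2$, and almost
everywhere
\[
h(t,s)+\frac{|\nabla h(t,s)|}k\le Ck^2e^{-ck|t-s|},\qquad
g_j(t)+\frac{|g_j'(t)|}k\le Cke^{-ck|t-j|},\quad j=0,1.
\]
\item[(D2)] $H(t,\cdot)\ge ck\,\pi(t,\cdot)$ for $0<t<1$.
\end{itemize}
Condition (D2) says that the next inspection has hazard rate at least $ck$, in
both directions of time. The conditions hold in the following cases.
\begin{enumerate}
\item[(a)] Poisson schedules. Here $h(t,s)=k^2e^{-k|t-s|}$,
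$g_j(t)=ke^{-k|t-j|}$ and $H=k\pi$.
\item[(b)] Exactly $k\ge2$ independent uniform inspection times. Here
$h(t,s)=k(k-1)(1-|t-s|)^{k-2}$, $g_j(t)=k(1-|t-j|)^{k-1}$ and $H\ge(k-1)\pi$.
\item[(c)] Two inspection times whose joint density $h$ is Lipschitz and bounded
away from zero on $\{0<u<v<1\}$. Here $k=2$, and $g_0,g_1$ are the marginal
densities. For the atom at $0$ in (D2), note that $g_0(t)\ge c(1-t)$ and
$\pi(t,\{0\})\le C(1-t)^2$; the atom at $1$ is similar.
\end{enumerate}

The following characterization is classical \cite{T,GW}. It is proved in the
same way as Lemma~\ref{charLS}.

\begin{lemma}\label{charML}
The function $\Phi_n(x)=n^{-1}\sum_i1_{\{x\in I_i\}}/\hat F_n(I_i)$ is at most $1$
on $(0,1]$, and equals $1$ at the atoms of $\hat F_n$.
\end{lemma}

Integrating $\Phi_n$ with respect to $\hat F_n$ gives Turnbull's self-consistency
equation
\begin{equation}\label{sc}
\hat F_n(t)=\frac1n\sum_{i=1}^n\frac{\hat F_n(I_i\cap(0,t])}{\hat F_n(I_i)} .
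\end{equation}
This equation ties the MLE to $\Fn$, and it is what excludes a bias like that of
Theorem~\ref{thLS}.

\begin{theorem}\label{thML}
Assume {\rm(D1)} and {\rm(D2)}, with $1\le k\le n^{1-\alpha}$. Then
\begin{equation}\label{sup}
\sup_{0\le t\le1}|\hat F_n(t)-\Fn(t)|=O_p\bigl((nk^2)^{-1/3}\bigr).
\end{equation}
Moreover, with
$\sigma_n=\bigl[6f_0(t_0)^2/\{n\,h(t_0,t_0)\log(n/k)\}\bigr]^{1/3}$,
\begin{equation}\label{lim}
\left(\frac{\hat F_n(t_0)-\Fn(t_0)}{\sigma_n},\
\frac{\sqrt n\{\Fn(t_0)-F_0(t_0)\}}{\sqrt{F_0(t_0)\{1-F_0(t_0)\}}}\right)
\tod(Z,N).
\end{equation}
\end{theorem}

\begin{remark}
By (\ref{sup}), $\sqrt n(\hat F_n-F_0)$ converges weakly in the supremum norm to
the $F_0$-Brownian bridge if $k\gg n^{1/4}$. Even then, (\ref{lim}) identifies the
part of the error that is due to censoring. At the other end of the range, case
(c) gives the limit conjectured in \cite{GW}. Our regularity conditions are
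global, whereas the conjecture was stated under local ones.
\end{remark}

The next bound adapts the two-point argument of \cite{GK} to growing $k$.

\begin{proposition}
Under the conditions of Theorem~\ref{thML} there is a $c>0$ such that, for large
$n$ and every estimator $T_n$,
\[
\sup_F\PP_F\bigl\{|T_n-F(t_0)|\ge c(\sigma_n+n^{-1/2})\bigr\}\ge c .
\]
The supremum is over all $F$ with a density between $f_0/2$ and $2f_0$.
\end{proposition}

\begin{proof}
After the time change $t\mapsto F_0(t)$ we may assume $F_0(t)=t$. Put
$F_1(t)=t+\frac12(\sigma_n-|t-t_0|)_+$. The likelihood ratio for one subject is
$F_1(I)/F_0(I)$. By (D1), the $\chi^2$ divergence is at most
\[
\int_{|t-t_0|\le\sigma_n}\int\frac{\min(\sigma_n,|t-s|)^2}{|t-s|}\,H(t,ds)\,dt
\le Ck^2\sigma_n^3\log n\le C/n .
\]
For $F_2(t)=t+n^{-1/2}t(1-t)$ it is at most $1/n$, even without censoring. Apply
Le Cam's two-point bound to $F_0$ and whichever of $F_1,F_2$ is further from it
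at $t_0$.
\end{proof}

Comparing the terms in the three theorems, along subsequences if necessary, gives
the table in Example~\ref{ex}.

\begin{corollary}
In the model of Example~\ref{ex}, the MLE is efficient at $t_0$ if and only if
$k^2\log n/\sqrt n\to\infty$, and the simple LS estimator if and only if
$k/\sqrt n\to\infty$. If $b(t_0)\ne0$, the full LS estimator is never efficient,
and it is $\sqrt n$-consistent if and only if $k\asymp n^{1/4}$. Its error is then
of smaller order than that of the simple estimator if $k\ll n^{1/3}$, and of
larger order if $k\gg n^{1/3}$.
\end{corollary}

\section{Conclusion}

The three criteria define the same estimator when there is one inspection. With
many inspections their errors can differ by powers of $n$. The ranking of the two
LS estimators seen in \cite{G25} persists up to $k\asymp n^{1/3}$ and is then
reversed. The MLE passes from the Chernoff limit to the efficient normal limit
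without any tuning, and on the boundary between the two regimes its limit is a sum
of independent variables of both types.

Two restrictions should be noted. Theorem~\ref{thLS} uses Poisson schedules and
$k\ge n^\alpha$, so it does not cover the full LS estimator with two inspections.
Also, (D1) excludes schedules with a minimal distance between visits.

\section{Appendix}

\subsection{Notation and standard tools}

We write $\|\cdot\|$ for the supremum norm and $d(t)=\min(t,1-t)$. Put
\[
\ell=\log n,\qquad \rho=(nk^2)^{-1/3},\qquad \beta=\ell^4(nk)^{-1/2},\qquad
m(s)=C\sqrt{\ell s/n}+C\ell/n .
\]
The constants $c,C>0$ may change from line to line, and $n$ is large. Since
$k\le n^{1-\alpha}$, each of $k\rho=(k/n)^{1/3}$, $\beta/\rho=\ell^4\sqrt{k\rho}$
and $k\beta$ is at most $n^{-c}$. Let $\mathbb Q_n$ and $Q$ be the empirical law
and the true law of a subject. We use three standard facts.

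\smallskip\noindent
(B) By Bernstein's inequality, with probability tending to one,
\[
|(\mathbb Q_n-Q)g|\le C\sqrt{\ell\,Qg^2/n}+C\ell\|g\|/n
\]
simultaneously for any polynomial number of given functions $g$. This extends to
the families below, which are indexed by endpoints of intervals: round the
endpoints to a grid of mesh $n^{-3}$ and bracket positive and negative parts. We
work on the event where these bounds hold. In particular,
\begin{equation}\label{mod}
|(\Fn-F_0)(t)-(\Fn-F_0)(s)|\le m(|t-s|)\qquad\text{for all }s,t .
\end{equation}

\noindent
(M) Let $g$ be fixed and $g_J=g(L,R)\{1_J(R)-1_J(L)\}$, where $J$ ranges over the
subintervals of an interval $J_0$. By \cite[Theorem 2.14.1]{VW},
\[
\E\sup_J|(\mathbb Q_n-Q)g_J|^2\le Cn^{-1}Q\bigl[g^2\{1_{J_0}(L)+1_{J_0}(R)\}\bigr].
\]
Rescaled processes of this type converge weakly on compacta if their summands are
uniformly small, their covariances converge, and the second moments of their
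increments are at most a constant times the length of the increment
\cite[Theorem 2.11.22]{VW}.

\smallskip\noindent
(L) Let $B_n$ be processes on intervals increasing to $\mathbb R$ that converge
weakly to $W$ on compacta, with $\E\sup_{|u|\le A}B_n(u)^2\le CA$. Chebyshev's
inequality on the intervals $|u|\le2^j\sqrt y$, $j\ge0$, gives for each fixed $c>0$
\begin{equation}\label{tail}
\PP\Bigl\{\sup_u\bigl(|B_n(u)|-cu^2\bigr)>y\Bigr\}\le Cy^{-3/2}.
\end{equation}
Add a fixed convex parabola to $B_n$. By (\ref{tail}), points that minimize the sum
up to $o_p(1)$ are tight, so they converge in law to the minimizer of the limit
\cite[Theorem 3.2.2]{VW}. For the same reason, the greatest convex minorant of the
sum on a compact set depends only on an interval of length $O_p(1)$. It therefore
converges weakly, uniformly on compacta.

\subsection{Proof of Theorem \ref{thLS}}

Put $\e=\tilde F_n-F_0$ and $\Gamma(x,y)=\E\Gamma_n(x,y)=e^{-k|x-y|}$. Define
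\[
\Delta=\Gamma_n-\Gamma,\qquad \xi=N_n-\E N_n,\qquad
\xi^*(x)=\int\Delta(x,y)\,d\tilde F_n(y),\qquad \zeta=\xi-\xi^*,
\]
and $U(x)=\int e^{-k|x-y|}\,d\e(y)$. Since $\E N_n(x)=\int\Gamma(x,y)\,dF_0(y)$,
Lemma~\ref{charLS} says that
\begin{equation}\label{obst}
\Lambda_n=U-\zeta+\lambda\ge0,\quad\text{with equality at the atoms of }\tilde F_n .
\end{equation}

\emph{Step 1: the noise.}
The endpoints $L$ and $R$ have bounded densities on $(0,1)$, which converge to
$f_0$ locally uniformly, and $\E N_n\le C/k$. By (B),
\begin{equation}\label{xi}
\|\xi\|\le m(1/k),\qquad |\xi(x)-\xi(x')|\le m(|x-x'|),
\end{equation}
\begin{equation}\label{Del}
\|\Delta\|\le m(1),\qquad |\Delta(x,y)-\Delta(x',y)|\le m(k|x-x'|).
\end{equation}
With probability tending to one no cell is longer than $C\ell/k$. Then
$|\Delta(x,y)|\le n^{-3}$ whenever $|x-y|>C\ell/k$.

Integrating $\Lambda_n\ge0$ gives $-\lambda\le\sup_y\int\Gamma_n(x,y)\,dx\le C/k$.
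At an atom $x$ we therefore have
$\int\Gamma_n(x,y)\,d\tilde F_n(y)=N_n(x)-\lambda\le C/k$. As $\Gamma_n(x,y)\ge1/4$
for $|x-y|\le1/k$, every interval of length $1/k$ has $\tilde F_n$-mass at most
$C/k$. It follows from (\ref{Del}) that $\xi^*$ satisfies the bounds (\ref{xi})
with an extra factor $C\ell/\sqrt k\le n^{-c}$. Hence $\zeta$ satisfies (\ref{xi})
as well, and $\|\zeta\|\le\beta$.

\emph{Step 2: a maximum principle.}
In the sense of distributions, $U''=k^2U-2k\,d\e$. Let $U'$ denote the right
derivative. Then $U'(0)=kU(0)$ and $U'(1)=-kU(1)$, so integration gives
\begin{equation}\label{inv}
\e(x)=\frac k2\int_0^xU+\frac{U(0)}2-\frac{U'(x)}{2k},\qquad
k\int_0^1U+U(0)+U(1)=0 .
\end{equation}
Since $\e\not\equiv0$, it follows that $U$ takes both signs on $[0,1]$. Its
positive maximum is attained at an atom. Indeed, at any other interior point where
$U>0$ we have $U''=k^2U+2kf_0>0$, and an endpoint that is not an atom is excluded
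by the sign of $U'$ there. By (\ref{obst}), $\max U\le\beta-\lambda$ and
$\min U\ge-\beta-\lambda$. Thus
\begin{equation}\label{U}
\|U\|\le2\beta,\qquad U''=2kf_0\{1+O(n^{-c})\}\quad\text{between atoms}.
\end{equation}

\emph{Step 3: the gaps between atoms.}
Let $a<a'$ be consecutive atoms. Using (\ref{obst}) at $a$, $a'$ and their
midpoint, together with (\ref{U}), we get $ck(a'-a)^2\le m(a'-a)$. For the first
atom $a$, the inequality $\Lambda_n(a)\le\Lambda_n(0+)$ gives
$cka^2-2k\beta a\le m(a)$, and the last atom is treated in the same way. So all
gaps, including the two at the ends, are at most $w=C\rho\ell^{1/3}$. Note that
$m(w)\le Ckw^2$. We claim that
\begin{equation}\label{Uprime}
\|\Lambda_n\|\le Ckw^2,\qquad \|U'\|\le Ckw .
\end{equation}
Between atoms $U$ lies below its chord, so $\Lambda_n\le m(w)$ there. On the end
gaps we have $|U'|\le Ckw$ by (\ref{U}) and the boundary values of $U'$. This proves
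the first bound. By (\ref{obst}), $U$ then oscillates by at most $Ckw^2$ on
intervals of length $w$. Since $U''\le Ck$ as a measure, $U'(x)$ is bounded above by
the backward difference quotient over length $w$ plus $Ckw$, and below by the
forward quotient minus $Ckw$. Within $w$ of an endpoint, use the boundary value of
$U'$ in place of the missing quotient. This proves the second bound.

\emph{Step 4: decomposition.}
Let $\psi=1_{[0,t_0]}-t_0$, so that $\int_0^1\psi=0$. By (\ref{obst}), (\ref{inv})
and (\ref{U}),
\begin{equation}\label{dec}
\e(t_0)=-\frac{U'(t_0)}{2k}+\frac k2\int\psi\xi+\frac k2\int\psi\Lambda_n
-\frac k2\int\psi\xi^*+O(\beta).
\end{equation}
Here $\beta=o(n^{-1/2})$, because $k\ge n^\alpha$. We show that the fourth term is
$o_p(n^{-1/2})$ too.

Write $\int\psi\xi^*=\int\chi\,dF_0+\int\chi\,d\e$, where
$\chi(y)=\int\psi(x)\Delta(x,y)\,dx$. The events that a schedule has no point in
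$[x,y]$ and no point in $[x',y']$ are independent if these intervals are disjoint.
Otherwise their covariance is at most $e^{-ks}$, where $s$ is the length of the
union. Hence the centered variable $\int\chi\,dF_0$ has variance at most
$C/(nk^3)$.

Next divide $[0,1]$ into blocks of equal length $s\asymp\sqrt{\rho/k}$. By
(\ref{Del}) and the symmetry of $\Delta$, we have
$\|\chi\|\le C\ell^{3/2}/(k\sqrt n)$, and $\chi$ oscillates by at most
$n^{-c}/(k\sqrt n)$ on each block. By (\ref{inv})--(\ref{Uprime}), the increment of
$\e$ over a block is at most $ks\beta+Cw\le n^{-c}s$ in absolute value. Since $\e$
has total variation at most $2$, we obtain $|\int\chi\,d\e|\le n^{-c}/(k\sqrt n)$,
as required.

\emph{Step 5: the normal term.}
The second term in (\ref{dec}) is the centered average of the variables
$Y_i=(k/2)\int_{I_i}\psi$. These have bounded fourth moments and converge in law to
$\frac12(E_1+E_2)\psi(X_1)$, where $E_1,E_2$ are standard exponential and the three
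variables are independent. The limiting variance is
$\frac32\E\psi(X_1)^2-\{\E\psi(X_1)\}^2=v(t_0)$, and Lyapunov's theorem applies.

\emph{Step 6: the Chernoff term.}
Put $a_x=\{2/f_0(x)\}^{1/3}\rho$ and
\[
\mu_x=kf_0(x)a_x^2=\sqrt{2f_0(x)a_x/n}=\{4f_0(x)\}^{1/3}k\rho^2 .
\]
For $d(x)>\ell a_x$ and $|u|\le\ell$, let $B_{n,x}(u)=\{\xi(x)-\xi(x+a_xu)\}/\mu_x$.
An interval of length $s=O(\rho)$ at a fixed $x\in(0,1)$ contains exactly one of
$L,R$ with probability $\{2f_0(x)+o(1)\}s$, and both with probability
$O(k^2s^3)=o(s)$. Also $n\mu_x\to\infty$. By (M), $B_{n,x}$ satisfies the
hypotheses of (L), and the moment bound is uniform in $x$. The limits at distinct
points $x$ are independent of each other and of the limit in Step 5, because the
corresponding covariances tend to zero.

Let $V_x$ solve $V_x''=2kf_0+k^2U$ with $V_x(x)=V_x'(x)=0$, and put
\[
C_{n,x}(u)=\{(V_x-U)(x+a_xu)-\lambda+\zeta(x)\}/\mu_x .
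\]
This function is convex and piecewise linear, with kinks at the rescaled atoms. By
Step 1, (\ref{obst}) and (\ref{U}),
\[
C_{n,x}(u)+\Lambda_n(x+a_xu)/\mu_x=B_{n,x}(u)+u^2+o(1),
\]
uniformly in $x$ and $|u|\le\ell$. The second term on the left is nonnegative and
vanishes at the kinks, which are $O(\ell^{1/3})$ apart. So on $|u|\le\ell/2$ the
function $C_{n,x}$ is the greatest convex minorant of the left side. Let
$C^0_{n,x}$ be the greatest convex minorant of $B_{n,x}(u)+u^2$ on $[-\ell,\ell]$.
Taking minorants does not increase supremum distances, so $C_{n,x}=C^0_{n,x}+o(1)$
on $|u|\le\ell/2$, uniformly in $x$.

By (L), $C_{n,x}$ converges weakly to the greatest convex minorant $C_\infty$ of
$W(u)+u^2$. Almost surely $C_\infty$ is differentiable at $0$, and $C_\infty'(0)$
has the law of $2Z$ \cite{G89}. Convergence of convex functions implies
convergence of their slopes at such a point. Therefore
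\[
-\frac{U'(t_0)}{2k}=\frac{f_0(t_0)a_{t_0}}2\,C_{n,t_0}'(0)
=\{2f_0(t_0)^2\}^{1/3}\rho\,Z_n,
\]
where $Z_n\tod Z$, independently of the normal term.

\emph{Step 7: the bias.}
By Step 6, $\Lambda_n(x)/\mu_x=-C^0_{n,x}(0)+o(1)$ uniformly in $x$. By
(\ref{tail}), the nonnegative variables $-C^0_{n,x}(0)$ are uniformly integrable.
After truncation at a fixed level, their means converge and their covariances at
distinct points tend to zero. Bounded convergence, followed by removal of the
truncation, gives
\[
\frac k2\int\psi\Lambda_n
=\frac{k^2\rho^2}2\Bigl\{-\E C_\infty(0)\int\psi\,(4f_0)^{1/3}+o_p(1)\Bigr\}.
\]
The points with $d(x)\le\ell a_x$ are negligible here by (\ref{Uprime}). Since
$k^2\rho^2=(k/n)^{2/3}$, it remains to show that $-\E C_\infty(0)=2\E Z^2$.

Let $\Psi(a)=\max_u\{2au-u^2-W(u)\}$. This function is convex, and
$-C_\infty(0)=\min_a\Psi(a)$. Its derivative is twice the maximizer, so it has the
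law of $2(a+Z)$. Hence
\[
\E\{\Psi(0)-\min\Psi\}=\int_0^\infty2\E(a+Z)_-\,da+\int_{-\infty}^02\E(a+Z)_+\,da
=\E Z^2 .
\]
Finally $\E\Psi(0)=3\E Z^2$. This known identity \cite{G11} follows by
differentiating the scaling relation
$\E\max_u\{W(u)-\theta u^2\}=\theta^{-1/3}\E\Psi(0)$ at $\theta=1$. \qed

\subsection{Proof of Theorem \ref{thS}}

Condition on $X_1,\dots,X_n$ satisfying (\ref{mod}). The pooled inspection times
with indicator $1$ and those with indicator $0$ are then independent Poisson
processes, with intensities $nk\Fn$ and $nk(1-\Fn)$. Put $a=(nk)^{-1/3}$, fix $x$,
and let
\[
V(t)=\sum_{T_{ij}\le t}\bigl\{1_{\{X_i\le T_{ij}\}}-\Fn(t_0)-xa\bigr\}.
\]
By the switch relation \cite{GJ}, $\check F_n(t_0)>\Fn(t_0)+xa$ exactly when the last
minimizer of $V$ among $0$ and the inspection times precedes the last inspection
time before $t_0$. That inspection time is $t_0+o_p(a)$.

The process $\{V(t_0+au)-V(t_0)\}/(nka^2)$ has independent increments and uniformly
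small jumps. Since $m(s)=o(s+a)$ uniformly in $s$, its mean converges to
$f_0(t_0)u^2/2-xu$ and is at least $cu^2-C$. Its centered part converges to
$[F_0(t_0)\{1-F_0(t_0)\}]^{1/2}W$, and satisfies the moment bound in (L) by Doob's
inequality. Thus the minimizer converges in law, and Brownian scaling gives the
stated limit. The conditional limit does not depend on the $X_i$, which proves the
asymptotic independence. \qed

\subsection{Negligibility of the off-diagonal terms for the MLE}

The optimality conditions at $t$ involve the error of the MLE at all other points.
In \cite{G96,G25} such off-diagonal terms are approached through smooth functional
theory. We use instead the sign structure of the equations, which appears as an
$M$-matrix property in \cite{GG}, and combine it with (\ref{sc}).

The time change $t\mapsto F_0(t)$ preserves (D1) and (D2), and replaces
$h(t_0,t_0)$ by $h(t_0,t_0)/f_0(t_0)^2$. So we assume $F_0(t)=t$. Put
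\[
\e=\hat F_n-F_0,\qquad D=\hat F_n-\Fn,\qquad M=\|D\|,
\]
\[
q=e^{\sqrt\ell},\qquad z_0=q^4\rho,\qquad r=q^9\rho,\qquad z_1=q^{10}\rho .
\]
Then $D(0)=D(1)=0$. The number $q$ grows faster than any power of $\ell$ and more
slowly than any positive power of $n$.

Fix $\eta\in(0,1)$. By (D1) and (D2), the following hold outside an event of
probability $C_0\eta^3+o(1)$, where $C_0$ does not depend on $\eta$. Every $I_i$ has
length between $(nk)^{-1/2}/\ell$ and $C\ell/k$, and every $I_i$ with both endpoints
in $(0,1)$ has length at least $\eta\rho$. We work on this event, and constants may
now depend on $\eta$. When applying (B) or (M) to the sums $W_n$ and $\Kn$ below, we
delete the terms that violate these lower bounds on the length. On our event this
changes only the means of the sums.

Let $\Kn$ give mass $n^{-1}(R_i-L_i)^{-2}$ to each of the ordered pairs $(L_i,R_i)$
and $(R_i,L_i)$. For $0<t<1$ its mean is $H(t,ds)\,dt/|t-s|$. For such a pair
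$(t,s)$ write
\[
z=t-s,\qquad y=\e(t)-\e(s),\qquad \gamma=\frac z{z+y}>0 .
\]
By (\ref{mod}) and the definition of $\gamma$,
\begin{equation}\label{gam}
|y-D(t)+D(s)|\le\beta,\qquad
\frac{|z|}{|z|+|y|}\le\gamma\le\frac{|z|}{(|z|-|y|)_+}.
\end{equation}
For $J=[a,a')\subset(0,1)$, an integral over $J$ with respect to $\Kn$ means an
integral over the pairs with $t\in J$. Since $z^2/(z+y)=z-\gamma y$, we have the
exact identity
\begin{equation}\label{S}
S_n(J):=\Phi_n(a)-\Phi_n(a')=W_n(J)-\int_J\gamma y\,d\Kn,\qquad
W_n(J):=\int_Jz\,d\Kn .
\end{equation}
By Lemma~\ref{charML}, $S_n(J)\ge0$ if $a$ is an atom, and $S_n(J)\le0$ if $a'$ is
an atom. Before any terms are deleted, $W_n(J)$ has mean zero, because each
inspection time is the left endpoint of one cell and the right endpoint of another.

Call a pair, or a cell, \emph{long} if $|z|>z_0$ and \emph{short} otherwise. Define a
Markov kernel $P$ by
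\[
\kappa(t)=\int_{|t-s|>z_0}\frac{H(t,ds)}{|t-s|},\qquad
Pg(t)=\frac1{\kappa(t)}\int_{|t-s|>z_0}g(s)\frac{H(t,ds)}{|t-s|}.
\]
The off-diagonal term is $PD$. By (D1) and (D2), we have $h(t,s)\ge ck^2$ for
$|t-s|\le c/k$, and $g_j(t)\ge ck$ for $|t-j|\le c/k$. It follows that for
$d(t)\ge z_1/4$,
\begin{equation}\label{kap}
\kappa(t)\asymp k^2\ell+\frac k{d(t)},\qquad
|\kappa'(t)|\le C\kappa(t)\Bigl\{k+\frac1{d(t)}\Bigr\},\qquad
\frac\ell n\le C\kappa(t)\rho^3 .
\end{equation}
Call $J$ \emph{regular} if $|J|\le2r$ and $d\ge z_1/2$ on $J$. On a regular interval
$\kappa$ is constant up to a factor $1+O(1/q)$, and $\kappa_J$ denotes any of its
values there.

We first show that a local average of $D$ is very small.

\begin{lemma}\label{avg}
For each $t\in(0,1)$ there is a random probability measure
$\omega_t\le\pi(t,\cdot)$ with $|\int D\,d\omega_t|\le\beta$. On $(0,1)$ it has a
density whose supremum and total variation are at most $Ck$.
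\end{lemma}

\begin{proof}
For $u<t<v$ let $p(u,v)=\hat F_n((u,t])/\hat F_n((u,v])$, with $0/0=1/2$. This
function is nonincreasing in each argument. By (\ref{sc}),
\begin{equation}\label{Dsc}
D(t)=\frac1n\sum_{i:\,L_i<t<R_i}\bigl\{p(L_i,R_i)-1_{\{X_i\le t\}}\bigr\}.
\end{equation}
We claim that the average may be replaced by its expectation, with error
$O(\ell^3/\sqrt{nk})$, uniformly over $t$ and all such monotone $p$ with values in
$[0,1]$. For the indicator this follows from (B), as $Q(L<t<R)\le C/k$. For $p$ it
suffices to treat its level sets. On the lines $u=0$ and $v=1$ these are intervals,
and (B) applies again.

In the interior, $(L,R)$ has density $(v-u)h(u,v)\le Ck$, and we may restrict $u,v$
to within $C\ell/k$ of $t$. The boundary of a level set consists of a bounded number
of monotone curves, so it meets at most $C\ell/(ks)$ dyadic squares of side $s$.
Decompose the level set into maximal dyadic squares, stopping at side
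$s\asymp(nk)^{-1/2}$. Each of the $O(\ell)$ generations has at most $C\ell/(ks)$
squares, and each square has deviation at most $m(Cks^2)$ by (B). A generation thus
contributes at most $C\ell^2/\sqrt{nk}$. So does the remainder, which is covered by
the smallest squares that meet the boundary. This proves the claim.

Now $\nu\{u<t<v\}=1$, and the definition of $p$ gives
\[
p\cdot(v-u)-(t-u)=\e(t)-(1-p)\e(u)-p\,\e(v).
\]
Let $\omega_t$ be the law obtained by drawing the cell $(u,v]$ that contains $t$, and
then choosing $v$ with probability $p$ and $u$ otherwise. Then (\ref{Dsc}) becomes
$D(t)=\e(t)-\int\e\,d\omega_t+o(\beta)$. By (\ref{mod}) and the exponential tails of
$\pi(t,\cdot)$, we may replace $\e$ by $D$ on the right. Hence
$\int D\,d\omega_t=o(\beta)$.

At $u\in(0,t)$ the density of $\omega_t$ is
$\int_t^1\{1-p(u,v)\}h(u,v)\,dv+\{1-p(u,1)\}g_1(u)$. Its supremum and variation are
at most $Ck$, by (D1) and the monotonicity of $p$. The interval $(t,1)$ is symmetric.
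\end{proof}

\begin{lemma}\label{contr}
Let $g$ be bounded and measurable, with $g(0)=g(1)=0$. If $d(t)\ge z_1/2$ and
$|\int g\,d\omega_t|\le\|g\|/2$, then $|Pg(t)|\le(1-c/\ell)\|g\|$.
\end{lemma}

\begin{proof}
Take $\|g\|=1$, so that $0\le1-g\le2$ and $\int(1-g)\,d\omega_t\ge1/2$. For a large
constant $A$, the set $\{s:z_0<|s-t|\le A/k\}$ has $\omega_t$-mass at least $7/8$. It
therefore contributes at least $1/4$ to this integral. On this set
$H(t,ds)/|t-s|\ge ck^2\omega_t(ds)$ by (D2). Thus $\kappa(t)\{1-Pg(t)\}\ge ck^2$. If
$d(t)\le c/k$, the atom of $H(t,\cdot)$ at the nearer endpoint gives in addition the
lower bound $ck/d(t)$. Now use (\ref{kap}), and repeat the argument for $-g$.
\end{proof}

\begin{lemma}\label{repl}
For all regular $J$ we have $\int_{J,\lo}d\Kn\le C\kappa_J(|J|+\rho)$ and
\[
\Bigl|\int_{J,\lo}y\,d\Kn-\kappa_J\int_J(D-PD)\,dt\Bigr|
\le\frac Cq\,\kappa_J(|J|+\rho)(M+\rho).
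\]
\end{lemma}

\begin{proof}
Divide $(0,1)$ into intervals of length $s_0\asymp\rho/q$. A \emph{box} $B$ is the
long part of $A\times A'$, where $A$ is such an interval meeting $J$, and $A'$ is such
an interval, $\{0\}$ or $\{1\}$. The boxes with a given $A$ form a \emph{column}. Let
$K$ be the mean of $\Kn$, and let $z_B=\inf_B|z|$. By (B) and the inequality between
the arithmetic and geometric means,
\[
|\Kn(B)-K(B)|\le K(B)/q+Cq\ell/(nz_B^2).
\]
Over a column we have $\sum K(B)\le C\kappa_Js_0$ and $\sum z_B^{-2}\le C/(s_0z_0)$.
By (\ref{kap}), the deviations in a column add up to at most $C\kappa_Js_0/q$. This
gives the first assertion.

For the second, we may replace $y$ by $D(t)-D(s)$ and $\kappa_J$ by $\kappa(t)$, within
the stated error. Replacing $\Kn$ by $K$ on a box then costs at most
\[
2M|\Kn(B)-K(B)|+K(B)\{\operatorname{osc}_AD+\operatorname{osc}_{A'}D\}.
\]
The first terms have just been bounded. The variation of $D$ on an interval of length
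$a$ is at most $C(a+M+\rho)$. So the terms with $\operatorname{osc}_A$ add up to at
most $C\kappa_Js_0(|J|+M+\rho)$. When $A'$ is an interval,
$K(B)\le Ck^2s_0^2/z_B$. Summing over dyadic ranges of $z_B$ shows that the terms with
$\operatorname{osc}_{A'}$ contribute at most $Ck^2s_0^2(\ell+M/z_0)$ per column. The
two incomplete columns cost at most $C\kappa_Js_0M$. Each of these totals is within the
stated bound.
\end{proof}

Next we use the optimality conditions where $|D|$ is largest.

\begin{lemma}\label{peak}
Suppose that $M\ge\rho$, and put $\theta=z_0/(z_0+3M)$. There is a $t$ with
$d(t)\ge z_1/2$ and
\[
\theta\{M-|PD(t)|\}\le C\rho+C\theta M/q .
\]
\end{lemma}

\begin{proof}
Let $w=\eta\rho/4$. As $D$ is nonincreasing between the atoms of $\hat F_n$, there is
an atom $\tau$ with $D(\tau)=M$ or $D(\tau-)=-M$. In the first case take
$J=[\tau,\tau+w)$. In the second take $J=[\tau-w,\tau)$ and reverse the signs of $D$,
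$y$, $W_n$ and $S_n$ below. Since $M\ge\rho$, (\ref{mod}) shows that $J\subset(0,1)$.

On $J$ we have $D\ge M-w-\beta$. So every pair with $t\in J$ satisfies
$-2w\le y\le3M$, and $y\ge\rho/2$ if $s\in\{0,1\}$. A pair with $y<0$ therefore has
$0<s<1$, hence $|z|\ge4w$, and (\ref{gam}) gives $\gamma y\ge-4w$. From
$S_n(J)\ge0$ we obtain
\begin{equation}\label{pk}
\int_J\gamma y_+\,d\Kn\le W_n(J)+4w\,\Kn\bigl(J\times(0,1)\bigr).
\end{equation}

Suppose that $J\subset(0,z_1]$. For the pairs with $s\ne0$, the summands of $W_n(J)$
are bounded by $C/\rho$ and have second moment at most $Ck^2\ell\rho$. By (B), this part
of $W_n(J)$ is within $C\ell(k\rho)^2$ of its mean before deletion. The last term in
(\ref{pk}) is likewise at most $C\ell(k\rho)^2$. For the pairs with $s=0$, the summands
are bounded by $\ell\sqrt{nk}$ and have second moment at most $Ck\ell$. Hence
\[
\int_{J,\,s=0}z\,d\Kn=\int_Jg_0+O\bigl(\ell^2(k\rho)^{3/2}\bigr)\ge ck\rho .
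\]
The two means cancel, so the right side of (\ref{pk}) is $O(\ell^2(k\rho)^{3/2})$. But
for $s=0$, (\ref{gam}) gives $\gamma y\ge\frac14\min(\rho,z)\ge z/(4q^{10})$. The left
side is thus at least $ck\rho/q^{10}$. This is a contradiction, since
$k\rho\le n^{-c}$. The case $J\subset[1-z_1,1)$ is excluded in the same way.

So $J$ is regular. Now (B) and (\ref{kap}) give $|W_n(J)|\le C\kappa_J\rho^2$ and
$\int_Jd\Kn\le C\kappa_J\rho$. On long pairs $\gamma\ge\theta$, so (\ref{pk}) implies
$\theta\int_{J,\lo}y\,d\Kn\le C\kappa_J\rho^2$. Apply Lemma~\ref{repl}, divide by
$\kappa_Jw$, and use $D\ge M-2w$ on $J$.
\end{proof}

If $M\ge\rho$, Lemmas~\ref{avg} and~\ref{contr} give $M-|PD(t)|\ge cM/\ell$, and
Lemma~\ref{peak} then gives $\theta M\le C\ell\rho$. Since
$\theta M\ge\frac14\min(M,z_0)$, we have in all cases the preliminary bound
\begin{equation}\label{prelim}
M\le C\ell\rho .
\end{equation}
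This allows us to linearize on the long pairs.

\begin{lemma}\label{off}
If $d(t)\ge z_1/2$, then $|PD(t)|\le C(M+\rho)\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\Phi_n^\circ$ be the part of $\Phi_n$ that comes from short cells. Let $A$ be an
interval of length $z_0$ on which $d\ge z_1/2$. The integral
$\int_A\Phi_n^\circ\,d\hat F_n$ is at most the fraction of the $I_i$ that are short and
meet $A$, and this is at most $Ck^2z_0^3$ by (B). Also $\hat F_n(A)\ge z_0/2$ by
(\ref{prelim}). So $A$ contains an atom at which $\Phi_n^\circ\le Ck^2z_0^2$.

Given $t$ with $d(t)\ge z_1$, choose such atoms $a\in[t,t+z_0]$ and
$a'\in[t+r,t+r+z_0]$, and put $J=[a,a')$. Then $S_n(J)=0$, and the short pairs
contribute $\Phi_n^\circ(a)-\Phi_n^\circ(a')=O(k^2z_0^2)$ to it. The long part of
$W_n(J)$ has mean $O(k^2z_0^2)$, because the short cells containing a given point have
$\nu$-mass of that order. By (B), it differs from its mean by at most
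$C\kappa_J\sqrt{r\rho^3}$. All these quantities are $O(\kappa_Jr\rho/q)$. On long pairs
$\gamma y=y+O(\rho/q)$, by (\ref{gam}) and (\ref{prelim}). Now (\ref{S}) and
Lemma~\ref{repl} give
\begin{equation}\label{meso}
\Bigl|\frac1r\int_t^{t+r}(D-PD)\Bigr|\le C\ell\rho/q,\qquad d(t)\ge z_1 .
\end{equation}
Here replacing $J$ by $[t,t+r)$ has cost only $O(Mz_0/r)$.

Let $P(t,s)$ be the density of $P(t,\cdot)$ on $(0,1)$, extended by zero. For
$d(t)\ge z_1/2$ and $|x|\le r$,
\begin{align}
\int|P(t+x,s+x)-P(t,s)|\,ds&\le C/q,\label{k1}\\
\int_{d(s)<z_1}P(t,s)\,ds&\le C/q,\label{k2}\\
\int|P(t,s+x)-P(t,s)|\,ds&\le C\ell^{-1/2}.\label{k3}
\end{align}
In (\ref{k1}), the change of $\kappa$ contributes $O(1/q)$, the change of $h$
contributes $O(kr)$, and the ends of $(0,1)$ contribute $O(r/z_1)$. The integral in
(\ref{k2}) is at most $Ck^2\ell z_1/\{d(t)\kappa(t)\}\le Ck\ell z_1$. In (\ref{k3}),
the range $|s-t|\le3r$ contributes at most $C\ell^{-1}\log(4r/z_0)\le C\ell^{-1/2}$. On
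$|s-t|\ge2r$ the function $P(t,\cdot)$ has variation at most $C/(r\ell)$, which bounds
the rest.

Let $\bar D(t)=r^{-1}\int_t^{t+r}D$ if $d(t)\ge z_1$, and $\bar D(t)=0$ otherwise. By
(\ref{meso})--(\ref{k2}),
\[
|\bar D(t)-P\bar D(t)|\le C\ell\rho/q,\qquad d(t)\ge z_1 .
\]
By Lemma~\ref{avg}, including its bounds on the density,
$|\int\bar D\,d\omega_t|\le\beta+CMkz_1\le\rho/q$ for all $t$. So either
$\|\bar D\|\le2\rho/q$, or Lemma~\ref{contr} applies and gives
$\|\bar D\|\le(1-c/\ell)\|\bar D\|+C\ell\rho/q$. In both cases
$\|\bar D\|\le C\ell^2\rho/q$. Finally $|PD(t)-P\bar D(t)|\le CM\ell^{-1/2}$, by
(\ref{k2}) and (\ref{k3}).
\end{proof}

\subsection{Proof of Theorem \ref{thML}}

By (\ref{prelim}), $\theta\to1$. Lemmas~\ref{peak} and~\ref{off} therefore give
$M\le C\rho$. Since $\eta$ is arbitrary, this proves (\ref{sup}).

Put $\kappa_0=\kappa(t_0)$ and $\delta=(n\kappa_0)^{-1/3}$. By (D1),
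\[
\kappa_0=2h(t_0,t_0)\log\frac1{kz_0}+O(k^2)\sim\tfrac23h(t_0,t_0)\log(n/k).
\]
Thus $4^{1/3}\delta\sim\sigma_n$ and $\delta\asymp\rho\ell^{-1/3}$. Let
$J_a=[t_0-a,t_0+a]$, with $\delta\le a\le C\rho$. Uniformly over $J\subset J_a$,
\begin{align}
\int_{J,\lo}\gamma y\,d\Kn&=\kappa_0\int_JD+O(\kappa_0\rho a\ell^{-1/2}),\label{l1}\\
\int_{J,\mathrm{short}}d\Kn&=O_p(\kappa_0a\ell^{-1/2}),\label{l2}\\
W_n(J)&=O_p\bigl(\kappa_0\sqrt{a\delta^3}\,\bigr).\label{l3}
\end{align}
Here (\ref{l1}) follows from Lemmas~\ref{repl} and~\ref{off}. For (\ref{l2}), the mean
over $J_a$ is at most $Ck^2a\log\{z_0/(\eta\rho)\}$. For (\ref{l3}), use (M), and note
that after deletion the mean of $W_n(J)$ is
\[
\int_J\int_0^{\eta\rho}\{h(t,t+z)-h(t,t-z)\}\,dz\,dt
=O(k^3\rho^3)=o(\kappa_0\delta^2).
\]

\emph{Step 1: localization.}
Let $w=\rho\ell^{-1/4}$, and let $\tau$ maximize $\e(t)-|t-t_0|/2$ on $[0,1]$. By
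(\ref{mod}) and $M\le C\rho$, we have $|\tau-t_0|\le C\rho$. The function being
maximized is strictly decreasing between atoms, so $\tau$ is an atom. For a pair with
$t\in J=[\tau,\tau+w)$,
\[
y\ge-w-|s-\tau|/2\ge-\tfrac34|z|,
\]
because $|z|\ge\eta\rho\ge6w$. By (\ref{gam}), $\gamma\le4$ whenever $y<0$. Hence
$\gamma y\ge-C\rho$ for all these pairs. Now $S_n(J)\ge0$ and (\ref{l1})--(\ref{l3}),
with $a=C\rho$, give
\[
w\{D(\tau)-2w\}\le\int_JD\le O_p(\rho^2\ell^{-1/2})=O_p(w^2).
\]
So $D(\tau)\le O_p(w)$. The same argument, with $J=[\tau-w,\tau)$, applies to the atom
that minimizes $\e(t-)+|t-t_0|/2$. By the choice of these two points and (\ref{mod}),
\begin{equation}\label{loc}
|D(t)|\le|t-t_0|/2+O_p(w)\qquad\text{uniformly for }|t-t_0|\le\rho .
\end{equation}

\emph{Step 2: linearization.}
From now on let $a=\rho\ell^{-1/5}$. Fix $x\in\mathbb R$ and consider the atom
\[
\tau_x=\min\{t:\hat F_n(t)>\Fn(t_0)+x\delta\}.
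\]
By (\ref{loc}), $\tau_x\in J_a$ apart from an event of probability $o(1)$. For any
constant $A$, the expected number of observed cells shorter than $A\rho$ with an
endpoint in $J_a$ is $O(nk^2a\rho^2)=o(1)$. As $|y|\le C\rho$, we may therefore assume
that $\gamma\le2$ for all pairs with $t\in J_a$. Since
$\rho a\ell^{-1/2}=\rho^2\ell^{-7/10}=o(\delta^2)$, it follows from (\ref{l1}) and
(\ref{l2}) that
\begin{equation}\label{lin}
S_n(J)=W_n(J)-\kappa_0\int_JD+o_p(\kappa_0\delta^2),
\qquad\text{uniformly over }J\subset J_a .
\end{equation}

For $0\le u\le a/\delta$ put $B_n(u)=W_n([t_0,t_0+\delta u))/(\kappa_0\delta^2)$, and
for $-a/\delta\le u<0$ put $B_n(u)=-W_n([t_0+\delta u,t_0))/(\kappa_0\delta^2)$. On
$J_a$ we have
\[
D(t)\ge x\delta-(t-t_0)-\beta\quad\text{if }t\ge\tau_x,\qquad
D(t)\le x\delta-(t-t_0)+\beta\quad\text{if }t<\tau_x .
\]
Also $S_n([\tau_x,t))\ge0$ for $t>\tau_x$, and $S_n([t,\tau_x))\le0$ for $t<\tau_x$.
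Inserting these inequalities in (\ref{lin}) shows that $(\tau_x-t_0)/\delta$ minimizes
\[
u\mapsto B_n(u)+u^2/2-xu,\qquad |u|\le a/\delta,
\]
up to $o_p(1)$.

\emph{Step 3: the limit process.}
We take $B_n$ with the cells shorter than $\eta\rho$ deleted. Its mean is uniformly
$o(1)$, and its summands are bounded by $C/(n\rho\kappa_0\delta^2)=O(\ell^{-1/3})$. No
remaining cell has both endpoints in $J_a$. So increments over disjoint intervals are
asymptotically uncorrelated, and an increment over length $u$ has variance
\[
\frac{\delta u\{\kappa_0+O(k^2\sqrt\ell)\}}{n\kappa_0^2\delta^4}=u\{1+o(1)\}.
\]
By (M), the centered version of $B_n$ satisfies the hypotheses of (L). A summand of
$nW_n(J)$ has first absolute moment at most $Ck|J|$. Hence the covariance of $B_n(u)$
with $\sqrt n\,\Fn(t_0)$ is $O(k\delta/\sqrt{\kappa_0\delta})=o(1)$, and the two limits
are independent.

The minimizer of $W(u)+u^2/2-xu$ has the law of $x+4^{1/3}Z$. The events
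$\{D(t_0)>x\delta\}$ and $\{\tau_x\le t_0\}$ are the same. Let $G_n$ be the second
coordinate in (\ref{lim}). By (L) and the symmetry of $Z$, for all real $x,x'$,
\[
\limsup_{n\to\infty}\bigl|\PP\{D(t_0)>x\delta,\ G_n\le x'\}
-\PP\{4^{1/3}Z>x\}\,\PP\{N\le x'\}\bigr|\le C_0\eta^3 .
\]
Letting $\eta\downarrow0$ proves (\ref{lim}). \qed

\end{document}
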